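\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Pro}{{\sf P}}
\newcommand{\Qro}{{\sf Q}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\ccg}{\mathcal{C}_{\gamma}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Limits of Monotone CUSUM Fusion in\\ Multisensor Sequential Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
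\maketitle

\begin{abstract}
The detection of a change in an unknown subset of $K$ independent sensors is considered, with known densities whose log-likelihood ratios have finite variance before and after the change. Fellouris and Sokolov obtained second-order asymptotic optimality under Lorden's criterion from the CUSUM statistics of all $2^K-1$ subsets. We determine which of these statistics can be discarded. For an arbitrary bank of subset CUSUM statistics, we consider all rules that threshold a non-decreasing function of their current values, and we let the false alarm period $\gamma$ grow with $K$ fixed. If the affected subset has no fractional partition into members of the bank, no such rule is even first-order optimal. Otherwise the smallest additional delay is $(c-1)\log\log\gamma/(2I)+\calo(1)$, where $I$ is the Kullback--Leibler number of the subset and $c$ is the number of connected components of the hypergraph formed by its fractional partitions. In particular, such a rule can be second-order optimal for every subset if and only if the bank contains all $K(K+1)/2$ singletons and pairs, and we give an explicit rule that uses only these. For smaller banks, Tur\'an's theorem gives the exact trade-off between size and the coefficient of $\log\log\gamma$. For identical Gaussian mean shifts, singletons and pairs remain necessary when the function is not required to be monotone.
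\end{abstract}

\section{Introduction}

Consider $K$ independent sensors that report to a decision maker. At an unknown time the distribution of the observations changes in some of them, and the decision maker must raise an alarm quickly while keeping the mean time to a false alarm above a level $\gamma$. If the affected subset is known, the CUSUM rule of Page \cite{page} for that subset is optimal under the criterion of Lorden \cite{lorden}, as Moustakides \cite{moust} proved. Its statistic is updated by a single scalar recursion.

When the subset is unknown, the usual remedy is to run several CUSUM recursions and combine their current values. Tartakovsky et al.\ \cite{blazek} take the maximum of the $K$ local statistics. Mei \cite{mei} takes their sum. This rule, SUM-CUSUM, is first-order asymptotically optimal for every subset, with an additional delay of order at most $\log\log\gamma$. Other non-decreasing functions of the local statistics have been studied by Liu, Zhang and Mei \cite{lzm}, by Fellouris, Bayraktar and Lai \cite{fbl} and, for a growing number of sensors, by Chan \cite{chan}. Xie and Siegmund \cite{xie} attributed the inefficiency of SUM-CUSUM to the fact that each local statistic uses its own estimate of the change-point.

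Fellouris and Sokolov \cite{fs} showed that the additional delay can be kept \emph{bounded} for every subset, a property called second-order asymptotic optimality. Their GLR-CUSUM rule takes the maximum of the CUSUM statistics of all candidate subsets. Without prior information this means $2^K-1$ recursions. The recursions can be avoided by storing past data, either over an adaptive window \cite{fs} or over a window whose length grows with $\gamma$ \cite{lai,xie}. The recent survey of Halme and Koivunen \cite[Sec.~3.1]{hk} names the number of recursions as the main drawback of these second-order rules, and contrasts them with SUM-CUSUM, which is not second-order optimal.

Our aim is to find how far the number $2^K-1$ can be reduced. We fix an arbitrary collection of subsets, called a \emph{bank}, and allow any rule that stops when a non-decreasing function of the current CUSUM statistics of these subsets reaches a threshold. We assume that the log-likelihood ratios have finite variance and that $K$ is fixed. Theorem~\ref{thm:main} shows that the best performance of such rules is governed by a combinatorial index of the bank, which does not depend on the distributions. The index decides whether first-order optimality is possible, and when it is, the index gives the smallest additional delay up to a bounded term.

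It follows that exactly $K(K+1)/2$ recursions are needed for second-order optimality over all subsets within this family of rules. Every subset of three or more sensors can be discarded. On the other hand, the loss of one singleton or one pair cannot be repaired, even by keeping all the other $2^K-2$ statistics. We are not aware of earlier optimality results for general banks, or of an earlier observation that pairs suffice.

Several ingredients come from earlier work. Fractional partitions are the balancing weights of cooperative game theory \cite{shapley}. Bounding the maximum of a sum by a weighted sum of maxima over overlapping parts is a standard relaxation in graphical models \cite{wjw}. Local levels proportional to Kullback--Leibler numbers were used by Mei \cite{mei05}. A cost of $\frac12\log\log\gamma$ per unknown continuous parameter is familiar from Pollak \cite{pollak} and Siegmund and Yakir \cite{sy}. Our model has no such parameter, and its role is played by time lags between groups of sensors that the bank cannot see. Our lower bound averages over the change-point with weights proportional to the probability of no earlier alarm, as in Pollak and Tartakovsky \cite{pt}. The main new steps are a tail bound for connected fractional partitions and a coupling that forces a monotone rule to react to staggered changes.

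In Section~\ref{sec:general} we formulate the problem and state the result for a general bank. In Section~\ref{sec:small} we identify the smallest banks, and in Section~\ref{sec:gauss} we remove monotonicity in a Gaussian case. Section~\ref{sec:concl} concludes, and the longer proofs are in the Appendix. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. For $z\in\bR^K$ and a set of sensors $\cB$ we write $z^{\cB}=\sum_{k\in\cB}z^k$.

\section{Detection with a general bank of CUSUM statistics}\label{sec:general}

\subsection{Problem formulation}

Sensor $k\in\{1,\ldots,K\}$, $K\ge2$, observes $X_t^k$ at time $t\in\bN=\{1,2,\ldots\}$. The observations are independent over time and across sensors, and $\cF_t$ is generated by those up to time $t$. Under $\Pro_\infty$, $X_t^k$ has density $h_k$. Under $\Pro_\nu^{\cA}$, it has density $g_k$ if $k\in\cA$ and $t>\nu$, and $h_k$ otherwise. Subsets of sensors are always non-empty. Throughout we assume that $h_k$ and $g_k$ define distinct, mutually absolutely continuous laws, and that
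\[
\ell_t^k:=\log\frac{g_k}{h_k}(X_t^k)\quad\text{is square-integrable under both $h_k$ and $g_k$.}
\]
Let $Z_t=\ell_1+\cdots+\ell_t\in\bR^K$, $Z_0=0$, and $I_\cA=\Exp_0^\cA[\ell_1^\cA]$. The CUSUM statistic of a subset $\cB$ is
\[
Y_t^\cB:=\max_{0\le s\le t}(Z_t^\cB-Z_s^\cB)=(Y_{t-1}^\cB+\ell_t^\cB)^+,\qquad Y_0^\cB=0 .
\]

\begin{definition}
A bank is a non-empty family $\cH$ of subsets of sensors. An $\cH$-rule is a stopping time
\begin{equation}\label{eq:rule}
T=\inf\bigl\{t\in\bN: G\bigl((Y_t^\cB)_{\cB\in\cH}\bigr)\ge a\bigr\},
\end{equation}
where $G$ is a Borel function that is non-decreasing in each argument.
\end{definition}

Both $G$ and $a$ may depend on $\gamma$ and on the densities. The definition covers the weighted GLR-CUSUM of \cite{fs}, SUM-CUSUM, the sum of the largest few local statistics, and voting rules based on the current statistics.

\subsection{The oracle rule}

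Lorden's criterion and the false alarm constraint are
\[
\cJ_\cA[T]=\sup_{\nu\ge0}\operatorname{ess\,sup}\Exp_\nu^\cA[(T-\nu)^+\mid\cF_\nu],
\qquad \ccg=\{T:\Exp_\infty[T]\ge\gamma\}.
\]
The best delay over all stopping times satisfies \cite[Sec.~2.2]{fs}
\begin{equation}\label{eq:oracle}
\inf_{S\in\ccg}\cJ_\cA[S]=\frac{\log\gamma}{I_\cA}+\calo(1),\qquad\gamma\to\infty .
\end{equation}
The \emph{additional delay} of $T\in\ccg$ is $\Delta_\cA[T]:=\cJ_\cA[T]-\inf_{S\in\ccg}\cJ_\cA[S]$. Rules $T_\gamma\in\ccg$ are first-order asymptotically optimal for a class $\cP$ of subsets if $\Delta_\cA[T_\gamma]=o(\log\gamma)$ for every $\cA\in\cP$. They are second-order asymptotically optimal if $\Delta_\cA[T_\gamma]=\calo(1)$ for every $\cA\in\cP$. The class of subsets of size at most $L$ is denoted by $\overline{\cP}_L$.

Constants $C$ and $\calo(1)$ terms may depend on $K$, the densities, the bank and the fixed weights introduced below. They do not depend on $\gamma$, and in lower bounds they do not depend on the rule.

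\subsection{Fractional partitions}

\begin{definition}
A fractional partition of $\cA$ in $\cH$ is a family of weights $\lambda_\cB\ge0$, $\cB\in\cH$, such that $\sum_{\cB\ni k}\lambda_\cB$ equals $1$ for $k\in\cA$ and $0$ for $k\notin\cA$. Let $\cH_\cA$ consist of the sets that have positive weight in some fractional partition of $\cA$. The index $c(\cA)$ is the number of connected components of the hypergraph with vertex set $\cA$ and edges $\cH_\cA$. If there is no fractional partition, we set $\cH_\cA=\emptyset$ and $c(\cA)=\infty$.
\end{definition}

\noindent\textit{Example:} For $\cA=\{1,2,3\}$, the three singletons give index $3$, the three pairs give index $1$, and two pairs give index $\infty$. For $\cA=\{1,2,3,4\}$, the path $\{1,2\},\{2,3\},\{3,4\}$ gives index $2$ although it is connected, because its middle edge must have weight $0$. Adding $\{1,4\}$ lowers the index to $1$.\medskip

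Our rules rest on the following fact. A weighted sum of CUSUM statistics along a connected fractional partition dominates the oracle statistic, yet obeys the same tail bound up to a constant factor.

\begin{lemma}\label{lem:tail}
Let $\lambda$ be a fractional partition of $\cA$ whose support is a connected hypergraph on $\cA$, and let $V_t=\sum_\cB\lambda_\cB Y_t^\cB$. Then $V_t\ge Y_t^\cA$, and $\Pro_\infty(V_t\ge x)\le Ce^{-x}$ for all $t\in\bN$ and $x\in\bR$.
\end{lemma}

\subsection{The optimal additional delay}

Suppose that $c=c(\cA)<\infty$, and let $\cA_1,\ldots,\cA_c$ be the components. By averaging, fix a fractional partition $\lambda$ with support $\cH_\cA$. Set
\[
b=\log\gamma,\qquad b_j=\frac{I_{\cA_j}}{I_\cA}\,b,\qquad V_t^j=\sum_{\cB\in\cH_\cA,\ \cB\subset\cA_j}\lambda_\cB Y_t^\cB,
\]
and
\[
U_t^\cA=\sum_{j=1}^c\Bigl[V_t^j-\frac{(b_j-V_t^j)^+}{\sqrt b}\Bigr]-\frac{c-1}{2}\log b .
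\]
The penalty discounts evidence that is divided among the components in the wrong proportions. For a constant $C_0\geq0$, consider the $\cH$-rule
\begin{equation}\label{eq:best}
T_\gamma^*=\inf\Bigl\{t\in\bN:\max_{\cA:\,c(\cA)<\infty}U_t^\cA\ge b+C_0\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
For an arbitrary bank $\cH$, the following hold for all sufficiently large $\gamma$.
\begin{enumerate}
\item[(i)] If $C_0$ is large enough, then $T_\gamma^*\in\ccg$ and, for every $\cA$ with $c(\cA)<\infty$,
\[
\Delta_\cA[T_\gamma^*]\le\frac{c(\cA)-1}{2I_\cA}\log\log\gamma+C .
\]
\item[(ii)] If $c(\cA)<\infty$, every $\cH$-rule $T\in\ccg$ satisfies
\[
\Delta_\cA[T]\ge\frac{c(\cA)-1}{2I_\cA}\log\log\gamma-C .
\]
\item[(iii)] If $c(\cA)=\infty$, every $\cH$-rule $T\in\ccg$ satisfies $\Delta_\cA[T]\ge\delta\log\gamma$, where $\delta>0$ does not depend on $T$ or $\gamma$.
\end{enumerate}
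Thus first-order optimal $\cH$-rules for a class $\cP$ exist if and only if $c(\cA)<\infty$ on $\cP$, and second-order optimal ones exist if and only if $c(\cA)=1$ on $\cP$.
\end{theorem}

\noindent\textit{Remark:} The lower bounds apply to rules designed with knowledge of $\cA$, while $T_\gamma^*$ does not use this knowledge. Hence, for any bank and among subsets of finite index, ignorance of the affected subset costs only a bounded delay. When $\cH=\cP$, every $\cA\in\cP$ has index $1$, in agreement with \cite[Th.~1]{fs}.

\section{The smallest banks}\label{sec:small}

\subsection{Singletons and pairs}

The only fractional partition of $\{k\}$ puts weight $1$ on $\{k\}$. If $\cH$ contains all singletons, any member of $\cH$ contained in $\cA$ can be completed by singletons to a partition of $\cA$. In that case
\begin{equation}\label{eq:induced}
\cH_\cA=\{\cB\in\cH:\cB\subset\cA\}.
\end{equation}

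\begin{corollary}\label{cor:pairs}
\begin{enumerate}
\item[(i)] Let $2\le L\le K$. First-order optimal $\cH$-rules for $\overline{\cP}_L$ exist if and only if $\cH$ contains all singletons. Second-order optimal ones exist if and only if $\cH$ contains all singletons and all pairs.
\item[(ii)] Let the sensors be the vertices of a graph, and let $\cP$ consist of the subsets that induce connected subgraphs. Second-order optimal $\cH$-rules for $\cP$ exist if and only if $\cH$ contains all singletons and all edges of the graph.
\end{enumerate}
\end{corollary}

\begin{proof}
A singleton has finite index only if it belongs to $\cH$. When all singletons do, \eqref{eq:induced} shows that every index is finite, that a pair has index $1$ only if it belongs to $\cH$, and that every set connected by its own pairs in $\cH$ has index $1$. Apply Theorem~\ref{thm:main}.
\end{proof}

For a change that affects a connected region of a square grid, fewer than $3K$ recursions therefore suffice, although there are exponentially many regions.

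\subsection{Implementation}

The maximum in \eqref{eq:best} may have $2^K-1$ terms. For the bank of singletons and pairs, it can be replaced by a closed formula. Write $Y^k=Y^{\{k\}}$ and let
\[
D_t^{jk}=Y_t^j+Y_t^k-Y_t^{\{j,k\}}\ge0 .
\]
This is the evidence that is lost when sensors $j$ and $k$ are made to agree on the change-point. Define
\[
W_t=\max_{1\le j\le K}\Bigl\{Y_t^j+\sum_{k\ne j}\Bigl(Y_t^k-\frac{D_t^{jk}}{K-1}\Bigr)^+\Bigr\},
\qquad S_a=\inf\{t\in\bN:W_t\ge a\}.
\]
We call $S_a$ the PAIR-CUSUM rule. It stores $K(K+1)/2$ numbers and needs $\calo(K^2)$ operations per time step, whatever the value of $\gamma$. Deleting the terms $D_t^{jk}$ gives SUM-CUSUM.

\begin{proposition}\label{prop:pair}
There is a constant $C_1$ such that $S_a$ with $a=\log\gamma+C_1$ belongs to $\ccg$ and is second-order asymptotically optimal for $\overline{\cP}_K$.
\end{proposition}

\begin{proof}
Put $\alpha=1/(K-1)$. Then $W_t$ is the maximum, over all $\cA$ and $j\in\cA$, of
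\[
\bigl(1-\alpha(|\cA|-1)\bigr)Y_t^j+\sum_{k\in\cA\setminus\{j\}}\bigl[(1-\alpha)Y_t^k+\alpha Y_t^{\{j,k\}}\bigr].
\]
These weights form a fractional partition of $\cA$ with connected support. So $S_a$ has the form \eqref{eq:rule}, and Lemma~\ref{lem:tail} gives $W_t\ge\max_\cA Y_t^\cA$ and $\Pro_\infty(W_t\ge a)\le Ce^{-a}$. The first inequality yields $\cJ_\cA[S_a]\le a/I_\cA+\calo(1)$. By the second, $\Pro_\infty(W_t\ge a)\le1/(2\gamma)$ for every $t$ when $C_1$ is large, and then
\begin{equation}\label{eq:union}
\Exp_\infty[S_a]\ge\sum_{t\ge0}\Bigl(1-\frac{t}{2\gamma}\Bigr)^+\ge\gamma .
\end{equation}
The claim follows from \eqref{eq:oracle}.
\end{proof}

\subsection{Banks of intermediate size}

Between $K$ and $K(K+1)/2$ recursions, an optimal design divides the sensors into groups and monitors all pairs within each group.

\begin{corollary}\label{cor:turan}
Let $1\le r\le K$, and let $K_1,\ldots,K_r$ be integers with sum $K$ that differ by at most one. The smallest size of a bank $\cH$ for which there are $\cH$-rules $T_\gamma\in\ccg$ with
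\[
I_\cA\,\Delta_\cA[T_\gamma]\le\frac{r-1}{2}\log\log\gamma+\calo(1)\quad\text{for every }\cA\in\overline{\cP}_K
\]
is $K+\sum_{i=1}^r\binom{K_i}{2}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the requirement is that $c(\cA)\le r$ for all $\cA$. By \eqref{eq:induced}, it is met by the singletons together with all pairs inside groups of sizes $K_1,\ldots,K_r$.

Conversely, such a bank contains all singletons, and every set of $r+1$ sensors contains a member of the bank that is not a singleton. Choose one pair inside each non-singleton member. The resulting graph has at most $|\cH|-K$ edges and no independent set of size $r+1$. By Tur\'an's theorem \cite{turan}, a graph on $K$ vertices with the latter property has at least $\sum_i\binom{K_i}{2}$ edges.
\end{proof}

\section{Non-monotone fusion}\label{sec:gauss}

One may ask whether a missing pair can be replaced by a non-monotone function of the other statistics, for instance one that tests linear relations among them. This is not possible for identical Gaussian mean shifts, the model of the simulation study in \cite{fs}.

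\begin{theorem}\label{thm:gauss}
Let $h_k=\cN(0,1)$ and $g_k=\cN(\theta,1)$ for all $k$, with $\theta\ne0$. Suppose that $|\cA|\le2$ and $\cA\notin\cH$. If
\[
T_\gamma=\inf\{t\in\bN:(Y_t^\cB)_{\cB\in\cH}\in\mathcal D_{\gamma,t}\}
\]
belongs to $\ccg$, where the $\mathcal D_{\gamma,t}$ are arbitrary Borel sets, then $\Delta_\cA[T_\gamma]\to\infty$ as $\gamma\to\infty$.
\end{theorem}

\section{Conclusions}\label{sec:concl}

For a fixed number of independent sensors with square-integrable log-likelihood ratios, we characterized the banks of subset CUSUM statistics whose monotone fusion can be first-order or second-order optimal. Whenever first-order optimality is possible, we found the best delay up to a bounded term. The $2^K-1$ recursions of the GLR-CUSUM can be reduced to $K(K+1)/2$, and no further within this family of rules.

The lower bounds do not cover rules that store additional information, or recursions driven by increments other than subset log-likelihood ratios, for which less memory may suffice. We have not tracked the dependence of the constants on $K$. Apart from Theorem~\ref{thm:gauss}, we leave open whether monotonicity can be dropped from Theorem~\ref{thm:main}.

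\appendix
\section*{Appendix}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] By Jensen's inequality, $\Exp_\infty[e^{\alpha\ell_1^k}]\le1$ for $\alpha\in[0,1]$, strictly if $0<\alpha<1$. For $\cB\subset\cA$,
\[
\rho_\cB:=\Exp_\infty[e^{\ell_1^\cB/2}]=\Exp_0^\cA[e^{-\ell_1^\cB/2}]<1 .
\]
Also $\Pro_0^\cA(\inf_tZ_t^\cB\le-x)\le e^{-x}$, since $e^{-Z_t^\cB}$ is a $\Pro_0^\cA$-martingale.
\item[(F2)] A random walk whose increments have mean $\mu>0$ and second moment $\mu_2$ reaches a level $x\ge0$ in expected time at most $x/\mu+\mu_2/\mu^2$ \cite{lorden70}.
\item[(F3)] Relative entropy satisfies $\Exp_{\Qro}[f]\le\KL(\Qro\|\Pro)+\log\Exp_{\Pro}[e^f]$ for $f\ge0$.
\item[(F4)] The Shannon entropy of a variable $R$ with values in $\{0,1,\ldots\}$ satisfies $\Ent(R)\le1+\Exp[R]$.
\end{enumerate}
We keep the notation $b=\log\gamma$ and take $\gamma$ sufficiently large.

\subsection*{Upper bounds}

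\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For every $s\le t$ we have $Z_t^\cA-Z_s^\cA=\sum_\cB\lambda_\cB(Z_t^\cB-Z_s^\cB)\le V_t$, which proves the first claim.

For $y\in\bR$, let $\sigma=\inf\{n\ge0:Z_n^\cA\ge y\}$. By (F1), $\Pro_\infty(Z_i^\cA\ge-x)\le e^{x}\rho_\cA^i$ for $x\ge0$. The strong Markov property and optional stopping give
\begin{equation}\label{eq:green}
\sum_{n\ge0}\Pro_\infty(Z_n^\cA\ge y)\le\frac{\Exp_\infty[e^{Z_\sigma^\cA-y};\sigma<\infty]}{1-\rho_\cA}\le\frac{e^{-y}}{1-\rho_\cA}.
\end{equation}

From now on $\cB$ ranges over the support of $\lambda$. By time reversal, $V_t$ has the same $\Pro_\infty$-law as $\sum_\cB\lambda_\cB\max_{0\le n\le t}Z_n^\cB$. Write the maximizing times as $n+v_\cB$, where $v$ is a vector of non-negative integers with $\min_\cB v_\cB=0$. The sum then equals $Z_n^\cA+\xi_{n,v}$, where
\[
\xi_{n,v}=\sum_{i=1}^{\max v}\sum_{k\in\cA}\alpha_{k,i}\,\ell_{n+i}^k,\qquad
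\alpha_{k,i}=\sum_{\cB\ni k,\ v_\cB\ge i}\lambda_\cB\in[0,1].
\]
Fix $v$ and $1\le i\le\max v$. Both $\{\cB:v_\cB\ge i\}$ and its complement are non-empty. By connectivity, some sensor $k$ lies in a member of each, and for this sensor $0<\alpha_{k,i}<1$. There are finitely many subfamilies of the support, so (F1) and independence give $\Exp_\infty[e^{\xi_{n,v}}]\le\rho^{\max v}$ for a fixed $\rho<1$.

For fixed $n$ and $v$, the variable $\xi_{n,v}$ is independent of $Z_n^\cA$, and its law does not depend on $n$. Hence \eqref{eq:green} yields
\[
\Pro_\infty(V_t\ge x)\le\sum_v\sum_{n\ge0}\Pro_\infty(Z_n^\cA\ge x-\xi_{n,v})\le\frac{e^{-x}}{1-\rho_\cA}\sum_v\rho^{\max v}.
\]
The last series converges, because the number of $v$ with $\max v=i$ is polynomial in $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $\cA$ with $c=c(\cA)<\infty$, and put $a=C_0+\frac{c-1}{2}\log b$.

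\emph{False alarms.} Fix $t$ and let $i_j=\lfloor V_t^j-b_j\rfloor$. The $V_t^j$ involve disjoint sets of sensors and are therefore independent. By Lemma~\ref{lem:tail}, each value of $(i_1,\ldots,i_c)$ has $\Pro_\infty$-probability at most $C\exp(-b-\sum_ji_j)$. The event $U_t^\cA\ge b+C_0$ implies
\[
y:=\sum_ji_j-a+2c\ \ge\ b^{-1/2}\sum_ji_j^-\ \ge0 ,
\]
and hence $|i_j|\le a+y+y\sqrt b\le(C_0+K+2y)\sqrt b$ for every $j$. For a given $y$ the sum of the $i_j$ is fixed, so there are at most $C(1+C_0+y)^{c-1}b^{(c-1)/2}$ such vectors. Summing over the values of $y$, which are spaced one apart, we get
\[
\Pro_\infty(U_t^\cA\ge b+C_0)\le C(1+C_0)^Ke^{-C_0}/\gamma,
\]
with $C$ independent of $C_0$. For large $C_0$ the sum of these bounds over $\cA$ is at most $1/(2\gamma)$, and $T_\gamma^*\in\ccg$ follows as in \eqref{eq:union}.

\emph{Delay.} We have $V_t^j\ge Z_t^{\cA_j}-Z_\nu^{\cA_j}$ for $t\geq\nu$, whatever the observations up to $\nu$. Thus $\cJ_\cA[T_\gamma^*]\le\Exp_0^\cA[\tau]$, where
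\[
\tau=\inf\{t:Z_t^\cA-\Pi_t\ge b+a\},\qquad \Pi_t=b^{-1/2}\sum_j(b_j-Z_t^{\cA_j})^+ .
\]
Let $\sigma=\inf\{t:Z_t^\cA\ge b+a\}$. By (F2), $\Exp_0^\cA[\sigma]\le(b+a)/I_\cA+C$. Moreover
\[
b_j-Z_\sigma^{\cA_j}\le(I_{\cA_j}/I_\cA)Z_\sigma^\cA-Z_\sigma^{\cA_j}.
\]
The right side is a centered random walk stopped at $\sigma$. By Wald's second identity its second moment is at most $Cb$, so $\Exp_0^\cA[\Pi_\sigma]\le C$.

The increments of $Z_t^\cA-\Pi_t$ are at least $\ell_t^\cA-b^{-1/2}\sum_j(\ell_t^{\cA_j})^-$. For large $b$, these iid variables have mean at least $I_\cA/2$ and bounded second moment. Applying (F2) after time $\sigma$, with level $\Pi_\sigma$, gives $\Exp_0^\cA[\tau-\sigma]\le C$. The claim follows from \eqref{eq:oracle}.
\end{proof}

\subsection*{Lower bounds}

We need three lemmas. The first gives a direction in which all statistics outside $\cH_\cA$ can be raised without raising the log-likelihood ratio of $\cA$.

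\begin{lemma}\label{lem:dual}
There is $d\in\bR^K$ such that $d^\cB=0$ for $\cB\in\cH_\cA$ and $d^\cB\ge1$ for $\cB\in\cH\setminus\cH_\cA$, with $d^\cA=0$ if $c(\cA)<\infty$ and $d^\cA<0$ if $c(\cA)=\infty$.
\end{lemma}

\begin{proof}
If $c(\cA)=\infty$, Farkas' lemma gives $d$ with $d^\cA<0$ and $d^\cB\ge0$ on $\cH$. Add a small positive number to each coordinate and rescale.

If $c(\cA)<\infty$ and $\cB_0\in\cH\setminus\cH_\cA$, the maximum of $\lambda_{\cB_0}$ over fractional partitions is $0$. Linear programming duality gives a vector with $d^\cA=0$, $d^{\cB_0}\ge1$ and $d^\cB\ge0$ on $\cH$. Let $d$ be the sum of these vectors over $\cB_0$. For $\lambda$ with support $\cH_\cA$, the identity $0=d^\cA=\sum_\cB\lambda_\cB d^\cB$ forces $d^\cB=0$ on $\cH_\cA$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $S_n$ be a random walk whose increments have mean $\mu$ and finite positive variance. For every sufficiently large $\kappa$ there are $C,\varepsilon_0>0$ such that, for large $n$,
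\begin{align*}
\Pro(x\le S_n\le x+\kappa)&\le Cn^{-1/2}&&\text{for all }x,\\
\Pro(x\le S_n<x+\kappa)&\ge n^{-1/2}\exp\{-C-C(x-n\mu)^2/n\}&&\text{if }|x-n\mu|\le\varepsilon_0n .
\end{align*}
\end{lemma}

\begin{proof}
We may take $\mu=0$. Let $\varphi_n$ be the normal density with the mean and variance of $S_n$. In the non-lattice case, $\Pro(x\le S_n<x+\kappa)=\kappa\varphi_n(x)+o(n^{-1/2})$ uniformly in $x$ \cite{stone}. If the increments lie on a shifted lattice of maximal span $\kappa_0$, then $\Pro(S_n=x)=\kappa_0\varphi_n(x)+o(n^{-1/2})$ uniformly over the lattice of $S_n$ \cite[\S49]{gk}, and we take $\kappa\ge\kappa_0$. These theorems give the upper bound, and the lower bound for $|x|\le3\sqrt n$.

For general $x$, let $r=1+\lfloor x^2/n\rfloor$ and $l=\lfloor n/r\rfloor$. We can make $l$ as large as needed by taking $\varepsilon_0$ small and $n$ large. Divide the $n$ steps into $r$ blocks of length $l$ or $l+1$, and note that $|x|/r\le2\sqrt l$. Require the walk to be within $\sqrt l$ of $ix/r$ after block $i$ for each $i<r$, and in $[x,x+\kappa)$ at the end. By the central limit theorem, each of the first $r-1$ requirements has conditional probability at least a fixed $p>0$. By the case already proved, the last has conditional probability at least $n^{-1/2}/C$. Multiplying gives the claim.
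\end{proof}

The third lemma concerns an arbitrary stopping time. It says that if $c$ groups of sensors change at times staggered over a range $m$, then on average a log-likelihood ratio of $b+(c-1)\log m$ accumulates before the alarm.

Let $\cA_1,\ldots,\cA_c$ be any partition of $\cA$, and let $T\in\ccg$ satisfy $\cJ_\cA[T]<\infty$. Then $\Gamma:=\Exp_\infty[T]$ is finite. Indeed, for a fixed integer $t\ge2\cJ_\cA[T]$ we have $\Pro_\nu^\cA(T\le\nu+t\mid\cF_\nu)\ge1/2$. By absolute continuity, $\Pro_\infty(T\le\nu+t\mid\cF_\nu)$ is then bounded away from zero, uniformly in $\nu$ and the history. Fix integers
\[
n=\Bigl\lfloor\frac{b}{8I_\cA}\Bigr\rfloor,\qquad1\le m\le\lceil\sqrt n\,\rceil,\qquad N=m+2n .
\]
For $s\ge0$ and $u\in\{0\}\times\{0,\ldots,m-1\}^{c-1}$, let $\Pro_{s,u}$ be the law under which the sensors in $\cA_j$ change after time $s+u_j$ and those outside $\cA$ never change. Define a probability measure on triples $(s,u,X)$ by
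\begin{equation}\label{eq:star}
\Pro^*(\{s\}\times\{u\}\times E)=\frac{\Pro_{s,u}(E\cap\{T>s\})}{\Gamma m^{c-1}} .
\end{equation}
Since $\cJ_\cA[T]<\infty$, $T$ is $\Pro^*$-almost surely finite. Set
\[
T'=\max\{T,s+N\},\qquad \Lambda=\sum_{j=1}^c\bigl(Z_{T'}^{\cA_j}-Z_{s+u_j}^{\cA_j}\bigr),\qquad \Xi=b+(c-1)\log m-\Lambda .
\]
Thus $\Lambda$ is the log-likelihood ratio of $\Pro_{s,u}$ against $\Pro_\infty$ at time $T'$.

\begin{lemma}\label{lem:count}
With constants that do not depend on $m$ or $T$:
\begin{enumerate}
\item[(a)] $\Pro^*(T\le s+N)\le C/b$;
\item[(b)] $\Exp^*[\exp(Y_s^\cB/2)]\le C$ for every $\cB$;
\item[(c)] $\Exp_{\Qro}[\Xi^+]\le C\,(1+\KL(\Qro\|\Pro^*))$ for every law $\Qro\ll\Pro^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $(s,u)$ and $\cF_s$, the log-likelihood ratio at time $s+N$ has mean at most $NI_\cA\le b/3$ and variance at most $Cb$. It therefore exceeds $b/2$ with probability at most $C/b$. On the complementary event, a change of measure bounds the probability in question by
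\[
e^{b/2}\,\Gamma^{-1}\sum_s\Pro_\infty(s<T\le s+N)\le Ne^{-b/2}.
\]

(b) Since $\{T>s\}\subset\{T>s-i\}\in\cF_{s-i}$,
\begin{equation}\label{eq:back}
\Exp^*\bigl[e^{(Z_s^\cB-Z_{s-i}^\cB)/2};s\ge i\bigr]\le\Gamma^{-1}\sum_{s\ge i}\Pro_\infty(T>s-i)\,\rho_\cB^i=\rho_\cB^i .
\end{equation}
Now sum over $i\ge0$.

(c) On $\{s<T\le s+N\}$ put $w=1/(Nm^{c-1})$. On $\{T>s+N\}$ put
\[
w=\prod_{j=1}^cw_j,\qquad w_j=\frac{\exp(-Z_{s+u_j}^{\cA_j})}{\sum_{t=0}^T\exp(-Z_t^{\cA_j})}.
\]
The map $(s,u)\mapsto(s+u_j)_j$ is injective. Hence, for each path, the sum of $w$ over $s<T$ and $u$ is at most $2$. Wald's likelihood ratio identity gives
\begin{equation}\label{eq:kraft}
\Exp^*[we^{\Xi}]=\frac{\gamma}{\Gamma}\sum_{s,u}\Exp_\infty[w;T>s]\le2 .
\end{equation}
Next,
\[
w_j^{-1/2}\le\sum_{t\ge0}\exp\{(Z_{s+u_j}^{\cA_j}-Z_t^{\cA_j})/2\}.
\]
Given $u$, a term with $|t-s-u_j|=i$ has $\Pro^*$-expectation at most $\rho_{\cA_j}^i$. This follows from (F1) when $t\ge s$, and from (F1) and \eqref{eq:back} when $t<s$. By H\"older's inequality, $\Exp^*[w^{-1/(2c)};T>s+N]\le C$. On $\{T\le s+N\}$ we have $w^{-1/(2c)}\le C\sqrt b$, so (a) gives $\Exp^*[w^{-1/(2c)}]\le C$. Together with \eqref{eq:kraft} and the Cauchy--Schwarz inequality, this shows that
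\[
\Exp^*[e^{\Xi/(4c)}]\le\bigl(\Exp^*[(we^\Xi)^{1/(2c)}]\;\Exp^*[w^{-1/(2c)}]\bigr)^{1/2}\le C .
\]
Apply (F3) with $f=\Xi^+/(4c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
We construct a run that is close in relative entropy to a staggered change, and whose statistics dominate those of a run with a simultaneous change.

In case (ii), let $\cA_1,\ldots,\cA_c$ be the components of $\cH_\cA$, and put $\eta=0$. In case (iii), use the trivial partition, so that $c=1$ in \eqref{eq:star}, and let $\eta>0$ be a small constant chosen at the end. The constants $C$ below do not depend on $\eta$. Take $m=\lceil\sqrt n\,\rceil$ and $d$ from Lemma~\ref{lem:dual}. Let $\mu=\Exp_0^\cA[\ell_1]\in\bR^K$, and choose $\kappa,\varepsilon_0$ so that Lemma~\ref{lem:local} applies to each $Z^k$ under $\Pro_0^\cA$.

Restarting all statistics from zero can only postpone the alarm of an $\cH$-rule. This implies $\cJ_\cA[T]=\Exp_0^\cA[T]=:J$. It also implies $\Pro_\infty(T>it)\le\Pro_\infty(T>t)^i$ for $i,t\in\bN$, whence $\Pro_\infty(T\le t)\le t/\gamma$. Therefore
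\begin{equation}\label{eq:early}
\Pro_0^\cA(T\le2n)\le\Pro_0^\cA(Z_{2n}^\cA>b/2)+2ne^{b/2}/\gamma\le C/b .
\end{equation}
We may assume that $J\le2b/I_\cA$, since otherwise both claims hold.

\emph{Step 1: the construction.} Let $\hat X$ be a reference run with law $\Pro_0^\cA$, and denote its statistics and alarm time by $\hat Z,\hat Y,\hat T$. Independently, draw $(s,u,X_1,\ldots,X_{s+m})$ from $\Pro^*$. We call these variables the \emph{past}. Define $y\in\bR^K$ by $y^k=Z_{s+m}^k-Z_{s+u_j}^k$ for $k\in\cA_j$, and $y^k=0$ for $k\notin\cA$. Put $M_\cB=-\min_{0\le t\le n}\hat Z_t^\cB$, so that $\hat Y_n^\cB=\hat Z_n^\cB+M_\cB$. With empty maxima equal to $0$, let
\[
M=\Bigl\lceil\max_{\cB\in\cH_\cA}M_\cB\Bigr\rceil,\qquad
R=\Bigl\lceil\frac1m\Bigl(\sum_k|y^k|+\max_{\cB\in\cH:\,\mu^\cB\ge0}M_\cB\Bigr)\Bigr\rceil .
\]
We have $\Exp|y|^2\le Cm^2$. By (F1), $\Exp[M^2]\le C$, and by Doob's inequality, $\Exp[R^2]\le C$. Define the target
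\[
\zeta=\hat Z_n-y+M(1,\ldots,1)+(mR+\eta n)\,d ,
\]
and let $\bar\zeta$ be obtained by rounding each coordinate up to a multiple of $\kappa$. Then
\begin{equation}\label{eq:second}
\Exp\,|\bar\zeta-n\mu-\eta nd|^2\le Cn .
\end{equation}
Let $\Omega_0=\{\max_k|\bar\zeta^k-n\mu^k|\le\varepsilon_0n\}$. We require $\eta\max_k|d^k|\le\varepsilon_0/2$, so that $\Pro(\Omega_0^c)\le C/n$. Set $\chi=\bar\zeta$ on $\Omega_0$. Off $\Omega_0$, let $\chi$ be $n\mu$ rounded in the same way.

Given all of the above, draw the block $X_{s+m+1},\ldots,X_{s+m+n}$ from the law of $n$ observations under $\Pro_0^\cA$, conditioned on its log-likelihood ratio vector $z$ lying in the box $\chi+[0,\kappa)^K$. Finally, put $X_{s+m+t}=\hat X_t$ for $t>n$. Let $\Qro$ be the law of $(s,u,X)$.

\emph{Step 2: relative entropy.} Under both $\Qro$ and $\Pro^*$ the past has the same law, and the observations after the block are iid post-change observations independent of everything before. Let $p(x)=\Pro_0^\cA(Z_n\in x+[0,\kappa)^K)$, and let $q$ be the conditional law of $\chi$ given the past. The boxes are disjoint. Given the past, the density of the block under $\Qro$ with respect to $\Pro^*$ therefore equals $q(x)/p(x)$ when $z$ is in the box at $x$. Thus
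\[
\KL(\Qro\|\Pro^*)=\Exp[-\log p(\chi)]-\Ent(\chi\mid\text{past}).
\]
By Lemma~\ref{lem:local}, independence of the sensors and \eqref{eq:second}, the first term is at most $\frac K2\log n+C+C\eta^2n$.

For the second term, fix the past. Each value of $(\chi,M,R,1_{\Omega_0})$ with last entry $1$ confines $\hat Z_n$ to a box of side $\kappa$, so it has conditional probability at most $Cn^{-K/2}$. Using (F4),
\begin{align*}
\Ent(\chi\mid\text{past})&\ge\Ent(\chi,M,R,1_{\Omega_0}\mid\text{past})-\Ent(M)-\Ent(R)-\log2\\
&\ge\Pro(\Omega_0)\,\tfrac K2\log n-C\ \ge\ \tfrac K2\log n-C .
\end{align*}
Hence $\KL(\Qro\|\Pro^*)\le C+C\eta^2n$, and Lemma~\ref{lem:count}(c) gives
\begin{equation}\label{eq:Llow}
\Exp_{\Qro}[\Lambda]\ge b+(c-1)\log m-C-C\eta^2n .
\end{equation}

\emph{Step 3: domination.} On $\Omega_0$ we have $\zeta^k\le z^k\le\zeta^k+2\kappa$ for all $k$. If $\cB\in\cH_\cA$, then $\cB$ lies in a single component and $d^\cB=0$, so
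\[
Y_{s+m+n}^\cB\ge y^\cB+z^\cB\ge\hat Z_n^\cB+M\ge\hat Y_n^\cB .
\]
If $\cB\in\cH\setminus\cH_\cA$ and $\mu^\cB\ge0$, then $d^\cB\ge1$, so
\[
Y_{s+m+n}^\cB\ge z^\cB\ge\hat Z_n^\cB-y^\cB+mR\ge\hat Y_n^\cB .
\]
These inequalities persist, because the two runs receive the same increments afterwards.

If $\mu^\cB<0$, then $Y_{s+m+t}^\cB\ge\hat Y_t^\cB$ from the first time $t>n$ at which $\hat Y_t^\cB=0$. If there is no such time up to $2n$, then $\hat Z_{2n}^\cB>\min_{t\le n}\hat Z_t^\cB$, which forces $\max_{t\le2n}|\hat Z_t^\cB-t\mu^\cB|\ge n|\mu^\cB|/2$. By Kolmogorov's inequality this has probability at most $C/n$.

Let $\Omega$ be the event that $\Omega_0$ occurs, that such a time exists up to $2n$ for every $\cB\in\cH$ with $\mu^\cB<0$, and that $\hat T>2n$. By \eqref{eq:early}, $\Pro(\Omega^c)\le C/b$. On $\Omega$ we have $Y_{s+m+t}^\cB\ge\hat Y_t^\cB$ for all $\cB\in\cH$ and $t\ge2n$. Monotonicity of $G$ then gives $T\le s+m+\hat T$, and so $T'-s-N\le\hat T-2n$. The event $\Omega$ is independent of $(\hat X_t)_{t>2n}$. On $\Omega^c$, comparison with a restart at time $s+N$ therefore bounds the conditional mean of $T'-s-N$ by $J$. Altogether,
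\begin{equation}\label{eq:rest}
\Exp[T'-s-N]\le J-2n\Pro(\Omega)+J\,\Pro(\Omega^c)\le J-2n+C .
\end{equation}

\emph{Step 4: conclusion.} Since $d^\cA\le0$, on $\Omega_0$ we have
\[
y^\cA+z^\cA\le\hat Z_n^\cA+K(M+2\kappa)+\eta nd^\cA .
\]
Off $\Omega_0$ we have $y^\cA+z^\cA\le y^\cA+nI_\cA+2K\kappa$. Both $\hat Z_n^\cA-nI_\cA$ and $y^\cA$ have second moment at most $Cn$, and $\Pro(\Omega_0^c)\le C/n$. By the Cauchy--Schwarz inequality,
\[
\Exp[y^\cA+z^\cA]\le nI_\cA+\eta nd^\cA+C .
\]
Wald's identity and \eqref{eq:rest} now give
\[
\Exp_{\Qro}[\Lambda]=\Exp[y^\cA+z^\cA]+nI_\cA+I_\cA\Exp[T'-s-N]\le I_\cA J+\eta nd^\cA+C .
\]
Comparing with \eqref{eq:Llow}, we obtain
\[
I_\cA J\ge b+\frac{c-1}{2}\log b+n\eta\,(|d^\cA|-C\eta)-C .
\]
In view of \eqref{eq:oracle}, this proves (ii). In case (iii) we have $|d^\cA|>0$, and a sufficiently small $\eta>0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
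We may assume that $\cA=\{1\}$ or $\cA=\{1,2\}$. In the second case we add $\{1\}$ and $\{2\}$ to $\cH$, which only enlarges the family of rules. The drift of $Z^\cB$ under $\Pro_0^\cA$ is
\[
\mu^\cB=\tfrac{\theta^2}{2}\bigl(|\cB\cap\cA|-|\cB\setminus\cA|\bigr).
\]
Let $\cH^+=\{\cB\in\cH:\mu^\cB>0\}$. If $\cA=\{1\}$, this family is empty. If $\cA=\{1,2\}$, its members are among $\{1\}$, $\{2\}$ and $\{1,2,k\}$, $k\ge3$, whose indicator vectors are linearly independent.

Suppose that $\Delta_\cA[T_\gamma]$ is bounded along a sequence $\gamma\to\infty$. The constants below may depend on this bound, but not on the integer $m$, which is held fixed as $\gamma\to\infty$. Let $(s,\hat X)$ have the law \eqref{eq:star} for the trivial partition, and mark the associated quantities with a hat. By Wald's identity and Lemma~\ref{lem:count}(a),
\[
\Exp[\hat\Lambda]\le I_\cA\cJ_\cA[T_\gamma]+C\le b+C .
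\]
By Lemma~\ref{lem:count}(c), $\Exp[(b-\hat\Lambda)^+]\le C$. Hence $\Exp[(\hat\Lambda-b)^+]\le C$.

Now let $\Pro^*$ be the law \eqref{eq:star} for the partition of $\cA$ into singletons. We build a second run $X$ that agrees with $\hat X$ up to time $s$. If $\cA=\{1\}$, let the runs also agree up to $s+2m$, and put $v=(-m,0,\ldots,0)$. If $\cA=\{1,2\}$, draw $u$ and $X_{s+1},\ldots,X_{s+2m}$ afresh as under $\Pro^*$, and let $v\in\bR^K$ be the solution of least norm of
\[
v^\cB=\hat Y_{s+2m}^\cB-Y_{s+2m}^\cB,\qquad\cB\in\cH^+ .
\]
Both runs are in the same state at time $s$, so $\Exp|v|^2\le Cm^2$. In either case, put $X_t=\hat X_t+v/(\theta m^2)$ for the next $m^2$ steps, which adds $v/m^2$ to each log-likelihood ratio vector. Afterwards put $X_t=\hat X_t$. By the chain rule and convexity of relative entropy, the law $\Qro$ of $(s,u,X)$ satisfies
\[
\KL(\Qro\|\Pro^*)\le\frac{\Exp|v|^2}{2\theta^2m^2}\le C .
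\]
Thus $\Exp[\Xi^+]\le C$. By Lemma~\ref{lem:count}(a), and by (F3) applied to $f=1_{\{T\le s+N\}}\log b$, the probability that either run stops by time $s+N$ tends to $0$ as $\gamma\to\infty$.

Let $\cB\in\cH^+$. The following three events have probability tending to $1$ as $m\to\infty$, uniformly in $\gamma$: both $Y_{s+2m}^\cB$ and $\hat Y_{s+2m}^\cB$ exceed $m\mu^\cB/2$; $|v^\cB|/m^2\le\mu^\cB/2$; and
\[
\hat Z_{s+2m+i}^\cB-\hat Z_{s+2m}^\cB-i\mu^\cB/2\ge-m\mu^\cB/2\quad\text{for all }i\ge0 .
\]
On their intersection neither statistic is reflected at zero after time $s+2m$. By the choice of $v$, the two statistics then coincide from time $s+2m+m^2$ on.

If $\mu^\cB\le0$, the two statistics receive the same increments after time $s+2m+m^2$, and they coincide once the larger reaches zero. For fixed $m$, their values at that time are tight as $\gamma\to\infty$, by Lemma~\ref{lem:count}(b). A Gaussian random walk with non-positive drift is almost surely unbounded below. The statistics therefore meet before time $s+N$ with probability tending to $1$ as $\gamma\to\infty$.

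Consequently, for large $m$ and then large $\gamma$, there is an event of probability at least $1/2$ on which the two runs stop at the same time $T>s+N$, in the same state. On this event, $\Lambda=\hat\Lambda-m$ if $\cA=\{1\}$. If $\cA=\{1,2\}$, then
\[
\Lambda\le Y_T^1+Y_T^2=\hat Y_T^1+\hat Y_T^2\le\hat\Lambda+F,\qquad
F:=\sum_{k\in\cA}\Bigl(Y_s^k+\sup_{i\ge0}(\hat Z_s^k-\hat Z_{s+i}^k)\Bigr).
\]
By Lemma~\ref{lem:count}(b) and (F1), $\Exp[F]\le C$. In both cases,
\[
\log m\le\Xi^++(\hat\Lambda-b)^++F
\]
with probability at least $1/2$. The right side is non-negative and its expectation is bounded independently of $m$, which is a contradiction for large $m$.
\end{proof}

\end{document}
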